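# How far can we agree that you did wrong? Limits of agreement in indirect reciprocity with $K$ opinion levels

Claude

*Autonomous unpublished manuscript*

## Abstract

People who judge one another privately, each from a different sample of events, will sometimes disagree. Krellner and Han (2023) found that some norms of indirect reciprocity still create agreement above chance, and that this effect weakens as the observation rate $\psi$ falls. We ask how much agreement any norm can create.

We consider infinite, homogeneous, stationary populations in which opinions have $K$ levels, each labelled good or bad. Observers do not copy each other's opinions, donors do not condition on their own history, and initial opinions are eventually forgotten. For $K=2$, the largest correlation between two observers' verdicts is exactly $\psi/(2-\psi)$. For general $K$ and average reputation $r$, it falls short of $\psi$ by

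$$\psi(1-\psi)\left(\min\{r,1-r\}+\min\left\{1,\frac{1}{\sqrt{K(1-\psi)}}\right\}\right),$$

up to absolute constant factors. A simple countdown norm attains this order. If first $r\to1$ and then $\psi\to0$, the countdown norm is asymptotically optimal for every $K$, with correlation $\big(1-\binom{2K-2}{K-1}4^{1-K}\big)\psi$ to first order.

**Keywords:** cooperation, indirect reciprocity, private assessment, agreement, partial observation, finite memory

## 1 Introduction

Help among strangers often rests on reputation. Those who see a good deed think better of the donor and later reward it. This is indirect reciprocity (Nowak and Sigmund, 1998). The classical theory gives each person one public reputation (Ohtsuki and Iwasa, 2004). Under private assessment, a refusal that looks justified to the donor can look selfish to a witness, and many classical norms fail (Hilbe et al., 2018).

Krellner and Han (2023) therefore described a population by two numbers. The average reputation $r$ is the probability that an opinion is good. The agreement $a$ is the probability that two observers give the same verdict on a third player. Independent verdicts give $\widehat a=r^2+(1-r)^2$. Their A-R-model measures the excess by a parameter $d$, where

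$$d^2=\frac{a-\widehat a}{2r(1-r)}.$$

Thus $d^2$ is the correlation between two verdicts. Among the 171 strategies they studied, $d$ can be close to 1 under full observation, and it declines with the observation rate $\psi$.

It is natural to hope that richer norms would do better. Krellner and Han proposed extensions to probabilistic rules, third-order assessment, and pleasing, in which a donor consults others about the recipient. Other authors allow opinions with three or more levels (Tanabe et al., 2013; Schmid et al., 2023).

The answer matters because the correlation of opinions governs whether conditional cooperation can be stable (Murase and Hilbe, 2024). For intermediate observation rates, that study obtained the correlation by simulation. Analytical results cover particular binary norms under full observation (Fujimoto and Ohtsuki, 2022, 2024) and agreement produced by gossip (Kawakatsu et al., 2024). We know of no result that optimizes agreement over all norms with a given number of levels.

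The closest results come from probability theory. The maximal correlation theorem of Witsenhausen (1975) implies $d^2\le\psi$ in our setting, however much observers remember. Work on the related problem of correlation distillation also leaves memory unrestricted (see Kamath et al., 2026). Separately, Aldous and Shepp (1987) and O'Cinneide (1991) showed that a countdown is the most precise timer that can be built from a given number of Markov states. A norm need not act as a single timer, however. Its sanctions may overlap, be delayed, or run on many time scales, and two observers are driven partly by the same events.

We determine the exact limit of agreement for binary opinions. For $K$ levels, we prove a lower bound on disagreement and construct a norm whose shortfall from $\psi$ matches it up to an absolute factor, for all $K$, $\psi$ and $r$. We also find the sharp constant when bad reputations and observations are both rare. All results are for the model described next.

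## 2 Methods

### 2.1 Populations with $K$ opinion levels

The population is infinite, well mixed, and follows a single norm. Every player keeps a *record* of every other player. A record has one of $K$ levels, and each level is labelled good or bad.

Each donation is witnessed by each observer independently with probability $\psi\in(0,1)$. Witnesses update their record of the donor by a fixed, possibly random rule. The rule may use the old record, the perceived action, their record of the recipient, and visible circumstances of the encounter. Records change in no other way. The donor's action may depend on chance and on anybody's records of the recipient, but not on the donor's own history.

As in the analytical model of Krellner and Han, records about the donor and about the recipient are taken to be independent. The one-time events of a donation, such as the recipient met and the action chosen, then determine a $K\times K$ stochastic matrix $M$. Its entry $M(x,x')$ is the probability that a witness moves the donor from level $x$ to level $x'$. We study stationary populations with two properties.

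**(A1)** The matrices of a player's successive donations are independent and identically distributed. Given these matrices, different observers' records of that player evolve independently. At each donation a record moves by $M$ with probability $\psi$ and otherwise stays.

**(A2)** The mean matrix $\mathbb EM$ has a single closed class.

Property (A1) restates the model. Property (A2) says that initial opinions are forgotten. It holds, for example, if a cognitive error can reset a record to any level. Without it, a norm that never updates would preserve any initial agreement. Our bounds on agreement use only (A1) and (A2).

### 2.2 The shortfall

Throughout, $0<r<1$. We write

$$b=\min\{r,1-r\},\qquad V=r(1-r),\qquad \kappa=\min\Big\{1,\frac1{\sqrt{K(1-\psi)}}\Big\},\qquad c_n=\binom{2n}{n}4^{-n}.$$

Recall that $c_n\le 1/\sqrt{\pi n}$, with asymptotic equality. Define the *shortfall* $s$ by

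$$d^2=\psi-\psi(1-\psi)s,\qquad\text{equivalently}\qquad 1-a=2V(1-\psi)(1+\psi s).\tag{1}$$

A lower bound on $s$ is thus a lower bound on disagreement. Let $s^*(K,\psi,r)$ be the infimum of $s$ over all populations of Section 2.1 with these parameters.

### 2.3 The countdown norm

Let $n=K-1$. The levels are $0,1,\dots,n$, and only $0$ is good. A witnessed defection sets the record to $n$. A witnessed cooperation lowers a positive record by one. A player is therefore good exactly when the last $n$ witnessed actions were cooperative. Fixed terms of this kind go back at least to Kandori (1992), for public labels.

Given a target reputation $r$, put $q=1-r^{1/n}\le1-r$. Donors always help good recipients, and they refuse bad ones with probability $q/(1-r)$. There are no errors. At reputation $r$, each donation is a defection with probability $q$, which reproduces the reputation $(1-q)^n=r$. This gives a stationary population satisfying (A1) and (A2).

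For $K=2$ the norm is image scoring. To reach $r<1/2$ in Theorem 2, we use the mirror image, in which the two labels are exchanged.

## 3 Results

We begin with binary opinions.

**Theorem 1.** *Under (A1) and (A2) with $K=2$,*

$$d^2\le\frac{\psi}{2-\psi}.$$

*Error-free image scoring attains equality at every $r$.*

*Proof.* Let $X$ be a player's reputation, so that $\mathbb EX=r$ and $\operatorname{Var}X=Vd^2$. Let $\xi$ and $\chi$ be the entries of $M$ for moving from bad to good and from good to bad. They are independent of $X$. A donation changes $X$ to $X+\psi Y$, where $Y=\xi(1-X)-\chi X$.

By (A2), $c=\mathbb E(\xi+\chi)$ is positive. Stationarity of the mean gives $\mathbb E\xi=cr$ and $\mathbb E\chi=c(1-r)$, so $\mathbb E[Y\mid X]=-c(X-r)$. Stationarity of the variance then gives

$$2cVd^2=\psi\,\mathbb EY^2\le\psi\,\mathbb E\big[\xi(1-X)^2+\chi X^2\big]=\psi cV(1+d^2).$$

This is the claimed bound. For image scoring, $(\xi,\chi)$ is $(1,0)$ or $(0,1)$, so equality holds. ∎

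The proof uses stationarity of only two moments, so it also covers the equilibria of the A-R-model with positive cognitive error. Krellner and Han call additional agreement significant when $a-\widehat a>0.05$. By Theorem 1, binary opinions can achieve this if and only if $\psi>2/11$.

More levels can exceed this limit. Our main result determines how quickly they close the gap to $\psi$.

**Theorem 2.** *For the populations of Section 2.1 and all $K\ge2$, $0<\psi<1$ and $0<r<1$,*

$$\frac{\kappa+2b}{732}\;\le\; s^*(K,\psi,r)\;\le\;\kappa+2b.$$

*The countdown norm, or its mirror image if $r<1/2$, satisfies the upper bound.*

For small $\varepsilon$, a shortfall of at most $\varepsilon$ therefore requires on the order of $1/(\varepsilon^2(1-\psi))$ levels. That many suffice when $b\le\varepsilon/4$.

The factor 732 is not optimized. When almost everybody is good, we obtain a much closer pair of bounds.

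**Theorem 3.** *For the same populations, with $K\ge2$ and $0<\psi<1$ fixed,*

$$c_{K-1}\;\le\;\liminf_{r\to1}s^*(K,\psi,r)\;\le\;\limsup_{r\to1}s^*(K,\psi,r)\;\le\;\frac{c_{K-1}}{\sqrt{1-\psi}}.$$

*The countdown norm satisfies the upper bound.*

The two bounds meet as $\psi\to0$. In this double limit, the best value of $d^2/\psi$ is exactly $1/2$, $5/8$ and $11/16$ for two, three and four levels. Table 1 shows the bounds at the intermediate observation rates simulated by Krellner and Han.

**Table 1.** Largest possible $d^2$ as $r\to1$. Intervals are rounded outwards. The lower ends for $K=3$ use equation (3) below.

| | $K=2$ | $K=3$ | $K=11$ | $K=101$ |
|---|---|---|---|---|
| $\psi=0.25$ | $1/7$ | 0.169–0.180 | 0.211–0.217 | 0.237–0.240 |
| $\psi=0.5$ | $1/3$ | 0.370–0.407 | 0.437–0.456 | 0.480–0.486 |
| $\psi=0.75$ | $3/5$ | 0.624–0.680 | 0.683–0.717 | 0.728–0.740 |

Theorems 2 and 3 are proved in the Supplementary Information. The lower bound has three steps. First, a small shortfall forces one label, say bad, to be rare. Second, there is then a bad level from which two observers stay in close agreement on every time scale. Third, we choose the time scale on which that verdict has half worn off, and show that $K$ levels cannot carry out this change so precisely.

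## 4 Discussion

Within our model, the extensions suggested by Krellner and Han cannot raise the limit of agreement while opinions remain binary. No probabilistic rule, third-order assessment or form of pleasing beats error-free image scoring, which was already in their strategy set.

Additional levels do help. Under rare observation they can almost double the correlation, from about $\psi/2$ to about $\psi$. Under almost full observation they can almost halve disagreement. The remaining shortfall, however, decreases at best like $K^{-1/2}$. In the second case it cannot become small until $K$ is much larger than $1/(1-\psi)$.

The countdown norm shows where this cost comes from. Two observers disagree if only one of them saw an offence. They also disagree if both saw it but forgive at different moments. Extra levels reduce the second kind of disagreement, by making the length of the term more predictable.

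Some limitations remain. We have not determined the exact optimum for $K\ge3$ at a fixed positive observation rate. The countdown norm is an example of high agreement, and we do not claim that it is evolutionarily stable. Finite populations, mixtures of norms, gossip that overwrites opinions, and action rules that use a self-image all fall outside (A1). Conversely, agreement above our bounds shows that (A1) or (A2) fails, so the bounds provide a baseline for measuring what such mechanisms contribute.

## Supplementary Information

Fix a focal player and two observers. Let the player donate at the times of a Poisson process of rate $1/\psi$, which does not affect stationary distributions. *Shared* observations then occur at rate $\psi$, and each observer has *private* observations at rate $1-\psi$. These three processes are independent.

### S1 Agreement under the countdown norm

Assume $r\ge1/2$, so that $b=1-r$. Looking backwards in time, let $N_t$ and $N'_t$ count the two observers' observations. Let $\tau$ be the first time at which either count reaches $n$, and write $\mathbb E\tau=n(1-\delta)$.

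The difference $N'-N$ is a symmetric random walk with rate $1-\psi$ in each direction. Since $n-N_\tau=(N'_\tau-N_\tau)_+$, optional stopping gives

$$n\delta=\mathbb E(N'_\tau-N_\tau)_+=(1-\psi)\sum_{j<n}m_j,\qquad m_j=\int_0^\infty\mathbb P(N_t=N'_t=j)\,dt.$$

The sum is the expected time before $\tau$ during which the counts are equal, so it is at most $n$. Also,

$$\sum_jm_jz^j=\int_0^\infty e^{-(2-\psi-\psi z)t}\sum_i\frac{((1-\psi)^2t^2z)^i}{i!^2}\,dt=\frac1{\sqrt{1-z}}\cdot\frac1{\sqrt{(2-\psi)^2-\psi^2z}}.$$

Both factors have nonnegative coefficients. The first $n$ coefficients of the first factor sum to $2nc_n$. All coefficients of the second sum to $1/(2\sqrt{1-\psi})$. Hence

$$\delta\le\min\{1-\psi,\;c_n\sqrt{1-\psi}\}.$$

Let $C$ be the number of donations that are among the last $n$ observations of both observers. These are the shared observations up to $\tau$. Therefore $\omega:=\mathbb EC/n=\psi(1-\delta)$.

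Both verdicts are good with probability $\mathbb E\,r^{2-C/n}$, which is at least $r^{2-\omega}$ by convexity. In the binomial series of $(1-b)^{1-\omega}$, each coefficient from the quadratic one onwards has absolute value at most $\omega(1-\omega)/2$. As $b\le1/2$,

$$d^2\ge\frac{r^{1-\omega}-r}{b}\ge\omega-\omega(1-\omega)b.$$

Using $\omega\le\psi$ and $1-\omega\le2(1-\psi)$, we obtain

$$s\le\frac{\delta}{1-\psi}+2b\le\min\Big\{1,\frac{c_n}{\sqrt{1-\psi}}\Big\}+2b.\tag{2}$$

Since $c_n\le K^{-1/2}$, this proves the upper bounds in Theorems 2 and 3. For $K=3$, the coefficients $m_0$ and $m_1$ give

$$\omega=\frac{\psi}{2-\psi}+\frac{\psi(1-\psi)^2}{(2-\psi)^3}.\tag{3}$$

### S2 An identity for disagreement

We now consider any population satisfying (A1) and (A2). Exchange the labels if necessary, so that bad has probability $b\le1/2$. Discard the transient levels. One observer's record is then an irreducible chain on at most $K$ levels. Because $\psi<1$, the pair of records is irreducible too.

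We may assume that updates are deterministic. To see this, represent a move by $M$ as the application of a random map from levels to levels, and start both observers at the same level. The probability that both verdicts are bad at time $t$ is the mean square of one observer's conditional probability of a bad verdict, given the shared times and matrices. Making both observers use the same map at shared times refines this conditioning. By Jensen's inequality it cannot lower the mean square, and it does not change either marginal law. Letting $t\to\infty$ shows that $s$ cannot increase.

Thus each observation applies a map $u$ drawn from a fixed law $\nu$. A single record has generator

$$Q\phi(x)=\sum_u\nu(u)\big(\phi(ux)-\phi(x)\big)$$

and stationary law $\pi$. Let $f$ be the indicator of the bad levels, so that $\pi f=b$. With $\nu$ fixed, the two-observer process also makes sense at $\psi=0$, where the records are independent.

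Define

$$h_t(x)=\mathbb P(\text{bad at time }t\mid\text{start at }x,\ \text{shared times and maps}),\qquad \bar h_t=\mathbb Eh_t=e^{tQ}f,$$

$$v_t(x)=\mathbb E\big[h_t(x)(1-h_t(x))\big],\qquad g_t(x)=\sum_u\nu(u)\,\mathbb E\big(h_t(ux)-h_t(x)\big)^2.$$

Given the shared observations, the two records are independent. So $F_t(x,x')=\mathbb E[h_t(x)h_t(x')]$ is the probability that both are bad, starting from $(x,x')$. On the diagonal, its backward equation is

$$\begin{aligned}\partial_tF_t(x,x)&=\sum_u\nu(u)\big[\psi F_t(ux,ux)+2(1-\psi)F_t(ux,x)-(2-\psi)F_t(x,x)\big]\\&=\sum_u\nu(u)\big[F_t(ux,ux)-F_t(x,x)\big]-(1-\psi)g_t(x).\end{aligned}$$

Since $v_t(x)=\bar h_t(x)-F_t(x,x)$, it follows that

$$\partial_tv_t=Qv_t+(1-\psi)g_t,\qquad v_0=0.\tag{4}$$

At $\psi=0$ we have $h_t=\bar h_t$, and Jensen's inequality shows that $g_t$ is smallest in that case. Comparing the two solutions of (4) gives

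$$v_t\ge(1-\psi)\,\bar h_t(1-\bar h_t).\tag{5}$$

As $t\to\infty$, $v_t(x)\to(1-a)/2$. Put $\Gamma=\int_0^\infty g_t\,dt$. Averaging (4) over $\pi$ and using (1) gives

$$\pi\Gamma=V(1+\psi s),\tag{6}$$

which reads $\pi\Gamma=V$ at $\psi=0$.

Finally, define the average effect of one observation after a delay $t$, and two derived quantities:

$$p_t(u)=\sum_x\pi(x)\big(\bar h_t(ux)-\bar h_t(x)\big),\qquad W=\int_0^\infty\sum_u\nu(u)p_t(u)^2\,dt,\qquad T=V-W.$$

For fixed $\nu$, these do not depend on $\psi$.

### S3 Why one verdict must be rare

The first inequality below is in the spirit of Friedgut et al. (2002) and Filmus (2016). We prove the version we need.

**Lemma 1.** *For $0<\psi<1$, we have $V^2/15\le T\le sV$.*

*Proof.* We use the Poisson chaos expansion (Last and Penrose, 2017, Chapters 18 and 20). Let $\phi$ be a square-integrable function of a Poisson process with intensity $\lambda$, and let $D_z\phi$ be its change when the point $z$ is added. Then $\phi-\mathbb E\phi=\sum_{k\ge1}I_k$, with orthogonal terms satisfying

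$$W_k:=\mathbb EI_k^2=\frac1{k!}\int(\mathbb ED_{z_1}\cdots D_{z_k}\phi)^2\,d\lambda^k.$$

The term $I_1$ is the compensated Poisson integral of $p(z)=\mathbb ED_z\phi$. Suppose each point is kept with probability $\psi$ and an independent process of intensity $(1-\psi)\lambda$ is added. Then the old and new values of $\phi$ have covariance $\sum_{k\ge1}\psi^kW_k$.

Let $\phi$ indicate a bad record at time $L$, starting from a fixed level. For $z=(L-t,u)$, the value $p(z)$ is $p_t(u)$ with $\pi$ replaced by the law of the record at time $L-t$. Since $\bar h_t\to b$ exponentially, dominated convergence gives $W_1\to W$ as $L\to\infty$. Hence $V_L=\operatorname{Var}\phi\to V$ and $T_L=V_L-W_1\to T$.

The covariance of the two verdicts is at most $\psi W_1+\psi^2T_L$. In the limit, $Vd^2\le\psi V-\psi(1-\psi)T$. By (1), this is $T\le sV$.

It remains to show $T_L\ge V_L^2/15$. Suppose not, so that in particular $T_L<1/240$. Replacing $\phi$ by $1-\phi$ if necessary, assume $\mathbb E\phi\le1/2$. Then $-1/2\le p\le1$. Let $H=\{p>3/4\}$. For $z,z'\in H$,

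$$\mathbb ED_zD_{z'}\phi\le1-p(z)-p(z')\le-\tfrac12.$$

Thus $T_L\ge W_2\ge\lambda(H)^2/8$, and so $\int_Hp^2\,d\lambda\le\sqrt{8T_L}$.

Next, $\phi$ is an integer, and $R=\phi-\mathbb E\phi-I_1$ has $\mathbb ER^2=T_L$. Therefore

$$\exp\Big(-\int(1-\cos2\pi p)\,d\lambda\Big)=\big|\mathbb Ee^{2\pi iI_1}\big|=\big|\mathbb Ee^{-2\pi iR}\big|\ge1-2\pi^2T_L.$$

For $|p|\le3/4$ we have $1-\cos2\pi p\ge\frac{16}9p^2$. Also $-\ln(1-2\pi^2T_L)\le22T_L$. Hence $\int_{H^c}p^2\,d\lambda\le13T_L$. Since $V_L\le1/4$,

$$V_L=W_1+T_L\le\sqrt{8T_L}+14T_L<\Big(\sqrt{\tfrac8{15}}+\tfrac{14}{60}\Big)V_L<V_L,$$

a contradiction. ∎

### S4 A starting level that works on every time scale

For $\theta>0$, let $A_\theta=\theta(\theta-Q)^{-1}$. This is the transition kernel over an exponential time of rate $\theta$. For a starting level $x_0$, write

$$G(t)=\bar h_t(x_0),\qquad y(\theta)=A_\theta f(x_0),\qquad J(\theta)=\frac1{1-\psi}\int_0^\infty\theta e^{-\theta t}v_t(x_0)\,dt.$$

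So $y$ is the discounted probability of a bad verdict, and $J$ measures discounted disagreement. Let $v$ and $g$ be the averages of $v_t$ and $g_t$ against $\theta e^{-\theta t}dt$. Equation (4) gives

$$v=(1-\psi)(\theta-Q)^{-1}g.\tag{7}$$

Since $g\le\theta\Gamma$, we have $J(\theta)\le A_\theta\Gamma(x_0)$.

The choice of level in the next lemma is a finite-state form of Hopf's maximal ergodic argument.

**Lemma 2.** *For $0\le\psi<1$ there is a bad level $x_0$ such that, for all $\theta>0$,*

$$J(\theta)\le\Big(\sqrt W+\sqrt{y(\theta)\,(\pi\Gamma-W)/b}\Big)^2.$$

*Proof.* Let

$$\Lambda(x)=\int_0^\infty\sum_u\nu(u)\,\mathbb E\big(h_t(ux)-h_t(x)-p_t(u)\big)^2dt.$$

When $x$ has law $\pi$, the mean of $h_t(ux)-h_t(x)$ is $p_t(u)$. Hence $\pi\Lambda=\pi\Gamma-W$. Minkowski's inequality gives $A_\theta\Gamma\le(\sqrt W+\sqrt{A_\theta\Lambda})^2$.

Put $\phi=\Lambda-(\pi\Lambda/b)f$. It suffices to find a bad $x_0$ with $A_\theta\phi(x_0)\le0$ for all $\theta$. As $\pi\phi=0$, there is a function $w$ with $Qw=-\phi$. Then $A_\theta\phi=\theta(w-A_\theta w)$, which is nonpositive at every minimizer of $w$.

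If $w$ is constant, any bad level will do. Otherwise, irreducibility gives a minimizer $x_0$ with $Qw(x_0)>0$. There $\phi(x_0)<0$, and since $\Lambda\ge0$, this level is bad. ∎

### S5 Why $K$ levels cannot change a verdict precisely

The next lemma is the only place in the lower bound of Theorem 2 where the number of levels enters. The function $\Psi$ in its proof follows the device of Modica and Mortola (1977) for bounding the cost of a transition between two phases.

**Lemma 3.** *For every starting level $x_0$ and every $\theta>0$,*

$$y(\theta)(1-y(\theta))\le\Big(4+3\sqrt{K(1-\psi)}\Big)J(\theta).$$

*Proof.* Write $y=y(\theta)$ and $J=J(\theta)$. Let $\sigma$ be an independent exponential time of rate $\theta$, and let $\Psi(z)=3z^2-2z^3$. For two levels, define the deterministic quantities

$$e(x,x')=\mathbb E\big(h_\sigma(x)-h_\sigma(x')\big)^2,\qquad \ell(x,x')=\mathbb E\big|\Psi(h_\sigma(x))-\Psi(h_\sigma(x'))\big|.$$

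The function $\ell$ satisfies the triangle inequality. For $z,z'\in[0,1]$,

$$(z-z')^2\le|\Psi(z)-\Psi(z')|\le3\sqrt{z(1-z)}\,|z-z'|+3(z-z')^2.$$

The left inequality holds because the increment of $\Psi$ over an interval of length $l$ is at least $\Psi(l)\ge l^2$. The right one is Taylor's formula, with $\Psi'(z)=6z(1-z)\le3\sqrt{z(1-z)}$ and $|\Psi''|\le6$. By Cauchy–Schwarz,

$$e(x,x')\le\ell(x,x')\le3\sqrt{v(x)\,e(x,x')}+3e(x,x').\tag{8}$$

Now run an independent record $X_t$ from $x_0$, up to another independent exponential time $\zeta$ of rate $\theta$. We bound $\mathbb E\,\ell(x_0,X_\zeta)$ from both sides.

*Upper bound.* Since $g(x)=\sum_u\nu(u)e(x,ux)$, equation (7) says that

$$J=\frac{v(x_0)}{1-\psi}=\mathbb E\int_0^\zeta g(X_t)\,dt=\mathbb E\sum_{t\le\zeta}e(X_{t-},X_t).\tag{9}$$

By the strong Markov property, (7) also gives, for every level $x$,

$$\mathbb P(X\text{ visits }x\text{ before }\zeta)\,v(x)\le v(x_0).$$

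Erase the loops from the path. What remains is a path $x_0,x_1,\dots,x_k=X_\zeta$ through distinct levels, whose steps are distinct jumps of $X$. Summing the last inequality over all levels, and using (9), we get

$$\mathbb E\sum_{i<k}v(x_i)\le K(1-\psi)J,\qquad \mathbb E\sum_{i<k}e(x_i,x_{i+1})\le J.$$

The triangle inequality, (8) and Cauchy–Schwarz now yield

$$\mathbb E\,\ell(x_0,X_\zeta)\le3\sqrt{K(1-\psi)}\,J+3J.$$

*Lower bound.* Apply (8), and then Jensen's inequality conditionally on $\sigma$ and $\zeta$. This gives

$$\mathbb E\,\ell(x_0,X_\zeta)\ge\mathbb E\big(G(\sigma)-G(\sigma+\zeta)\big)^2=\iint_{0<t<t'}\big(G(t)-G(t')\big)^2\theta^2e^{-\theta t'}\,dt\,dt'.$$

Replacing $e^{-\theta t'}$ by the smaller $e^{-\theta(t+t')}$ turns the integral into $\operatorname{Var}G(\sigma)$. By (5),

$$\operatorname{Var}G(\sigma)=y(1-y)-\mathbb E\big[G(\sigma)(1-G(\sigma))\big]\ge y(1-y)-J.$$

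Comparing the two bounds proves the lemma. ∎

### S6 The lower bound in Theorem 2

Lemma 1 gives $W\le V\le15s$, and hence $2b\le4V\le60s$. If $b=1/2$, then $s\ge1/60$ and the claim follows.

Suppose $b<1/2$, and take $x_0$ from Lemma 2. The continuous function $y(\theta)$ tends to $b$ as $\theta\to0$. It tends to $1$ as $\theta\to\infty$, because $x_0$ is bad. Choose $\theta$ with $y(\theta)=1/2$. By (6) and Lemma 1,

$$\pi\Gamma-W=T+\psi sV\le2sV\le2sb.$$

Lemmas 3 and 2 therefore give

$$\frac\kappa{28}\le J(\theta)\le\big(\sqrt{15s}+\sqrt s\big)^2\le24s.$$

Thus $\kappa+2b\le672s+60s=732s$. ∎

### S7 The lower bound in Theorem 3

We use the theorem of O'Cinneide (1991). The absorption time of a continuous-time Markov chain with at most $n$ transient states dominates, in convex order, the gamma distribution of shape $n$ with the same mean. The minimum of two numbers is concave in each of them. Two independent copies $Z,Z'$ of such a time therefore satisfy

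$$\mathbb E\min(Z,Z')\le(1-c_n)\,\mathbb EZ,\tag{10}$$

the right side being the value for the gamma distribution.

Keep $\nu$ fixed and apply Lemma 2 to two independent records, that is, with parameter $0$ in place of $\psi$. Then $\pi\Gamma-W=T$. By Lemma 1, $T\le sb$, where $s$ is still the shortfall at the actual $\psi$. Also $W\le b$. So for some bad level $x_0$ and all $\theta$,

$$\int_0^\infty\theta e^{-\theta t}G(1-G)\,dt\le\big(\sqrt b+\sqrt{s\,y(\theta)}\big)^2.\tag{11}$$

*Choice of time scale.* Fix $0<\eta<1/2$. We claim that if $b$ is small enough in terms of $K$ and $\eta$ alone, then some $\theta$ satisfies

$$y(2\theta)\ge\sqrt b,\qquad y(2\theta)\ge2e^{-2\eta}y(\theta).\tag{12}$$

The function $y$ is rational, with at most $2K$ complex zeros and poles $z_i$, counted with multiplicity. Put $B=1+2K/\eta$, and remove the intervals $(|z_i|/B,\,B|z_i|)$ from $(0,\infty)$. At most $2K+1$ intervals remain. On each, every term $\ln|\theta-z_i|$ is within $1/(B-1)$ of $\ln\max(\theta,|z_i|)$. So there $\ln y$ is within $\eta$ of a function $c+k\ln\theta$ with $k$ an integer.

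Let $\theta_0$ be the largest solution of $y(\theta)=\sqrt b$. Over $[\theta_0,\infty)$, the function $\ln y$ rises by $\frac12\ln(1/b)$. Since $y(\theta)/\theta$ decreases, $\ln y$ never rises faster than $\ln\theta$. The removed intervals thus account for a rise of at most $4K\ln B$.

For small $b$, it follows that $\ln y$ rises by more than $1$ across one remaining piece of $[\theta_0,\infty)$. On that piece $k\ge1$, because $2\eta<1$. Its logarithmic length exceeds $1>\ln2$. Its left endpoint therefore satisfies (12).

*Comparison with the countdown.* Kill the record at rate $\theta$, and let $Z$ be the total time it spends in bad levels before being killed. Watching the chain only while it is bad shows that $Z$ is an absorption time with at most $n=K-1$ transient states. Its mean is $y(\theta)/\theta$.

Two independent killed copies are both alive and bad for a total time of at most $\min(Z,Z')$. By (10) and (12),

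$$\int_0^\infty2\theta e^{-2\theta t}G^2\,dt\le2(1-c_n)y(\theta)\le e^{2\eta}(1-c_n)\,y(2\theta).$$

Insert this into (11) at $2\theta$, and divide by $y(2\theta)\ge\sqrt b$. We obtain

$$1-e^{2\eta}(1-c_n)\le\big(b^{1/4}+\sqrt s\big)^2.$$

This holds uniformly over populations. Letting $b\to0$ and then $\eta\to0$ gives $\liminf_{r\to1}s^*\ge c_{K-1}$. ∎
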